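\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\title{How many channels does the Gaussian approximation need?\\
All-time mean square error bounds for stationary Markov populations on arbitrary graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Wa}{\mathcal{W}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bg}{\mathbf{g}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\maketitle

\begin{abstract}
A population of ion channels is routinely replaced by an Ornstein-Uhlenbeck process on the channel's state graph, and the edge importance theory of stochastic shielding starts from this replacement. The usual justification requires every state to be well populated, which is impossible on the large graphs for which model reduction is most needed. We show that the measured signal requires far less. Consider $N$ independent stationary copies of any finite irreducible Markov chain with constant rates, observed through a measurement with values in $[0,1]$. Let $\kappa$ be the ratio of the slowest to the fastest time scale, and let $a$ be the sector constant of the generator, which equals one under detailed balance. We couple the measured population to its Ornstein-Uhlenbeck approximation on the whole time axis, with stationary mean square error at most $Ca\log(e\kappa N)\log^4(eN)$ for an absolute constant $C$. Neither the number of states nor their occupancies enter the bound. For $\kappa\ge32a^4$ the worst case error is of order $\min\{N,a\log\kappa\}$, up to a power of $\log N$. Under detailed balance the worst case error is $o(N)$ if and only if $\log\kappa=o(N)$. For unrestricted networks the critical population size is $\sqrt\kappa$, up to logarithmic factors. As a consequence, edge importance gives the pathwise error of a shielded Gaussian model relative to the exact discrete population, up to a correction controlled by the same bound.
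\end{abstract}

\section{Introduction}

Stochastic models in cell physiology are usually simplified in two stages. First a population of molecules, each jumping among discrete states, is replaced by a diffusion process. Then the diffusion is reduced by discarding variables or noise sources that have little effect on the quantity being measured. The second stage matters most when the state graph is large and carries widely separated time scales. These are the conditions under which the first stage is least secure, since most states are then empty and many transitions almost never occur.

Ion channel noise is the standard example \cite{FoxLu,OrioSoudry}. The stochastic shielding approximation of Schmandt and Gal\'an \cite{SG} keeps the noise only in transitions that change the conductance. Schmidt and Thomas \cite{ST} explained its accuracy by passing to a stationary Ornstein-Uhlenbeck (OU) process, for which the mean square error of the measured trajectory is a sum of \emph{edge importances} over the neglected edges. Their derivation of the OU process assumes that each occupancy number fluctuates little compared with its mean. Yet their main theorem concerns graphs whose size tends to infinity, and their proposed applications include models with over a million states. Schmidt, Gal\'an and Thomas \cite{SGT} later extended the decomposition of the variance to discrete populations. Agreement of variances, however, does not imply that the trajectories of the Gaussian model resemble those of the population.

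Here we ask how large the population must be for the \emph{measured} trajectory to be close to a Gaussian one, in the stationary mean square sense of \cite{ST}. The answer involves two numbers: the stiffness $\kappa$ of the network, and its sector constant $a$, which measures the departure from detailed balance. Our main result, Theorem \ref{thm:main}, applies to $N$ independent stationary individuals with constant rates and a measurement with values in $[0,1]$. It bounds the mean square error by $a\log(e\kappa)$ times a power of $\log N$, on every finite irreducible graph. This should be compared with the variance of the signal, which is proportional to $N$. Theorem \ref{thm:lower} gives a lower bound that matches up to logarithmic factors. Together they locate the population size at which the worst case error becomes $o(N)$. It is of order $\log\kappa$ under detailed balance, and of order $\sqrt\kappa$, up to logarithms, for unrestricted networks.

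For a fixed network, strong approximation is well understood. Kurtz \cite{Kurtz} used the Koml\'os-Major-Tusn\'ady coupling \cite{KMT} to obtain an error of $O(\log N)$ individuals on bounded time intervals. The closest result to ours is that of Prodhomme \cite{Prodhomme}, who showed that near a stable equilibrium this accuracy persists for times polynomial in $N$, and weaker accuracy for much longer. These theorems control the whole occupancy vector, with constants that depend on the network. Extensions to countably many types \cite{BarbourLuczak} and to processes that reach the boundary \cite{BibbonaSirovich} also treat a fixed model. One could instead sample the measurement at $m$ times and apply a high dimensional central limit theorem. Zhai's bound \cite{Zhai} then gives a mean square error $O(m\log^2N)$ per sample, which diverges with the length of the recording; see \cite{Bonis,EMZ,FSWW} for later Wasserstein bounds. Theorem \ref{thm:lower} shows that independence and boundedness alone give no nontrivial bound on an infinite time interval. The structure of the generator has to be used.

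In \S\ref{sec:model} we define the model, state the results, and work out the example that gives the lower bound. In \S\ref{sec:analysis} we prove the main theorem from four lemmas, whose proofs are in the appendix. In \S\ref{sec:app} we apply it to stochastic shielding and to channels under voltage clamp. Limitations are discussed in \S\ref{sec:discuss}.

\section{Model}\label{sec:model}

\subsection{The Population Process}

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a strongly connected directed graph with $n\ge2$ nodes. Edge $k$ leads from $i(k)$ to $j(k)$, has rate $\alpha_k>0$, and has stoichiometry vector $\zeta_k=e_{j(k)}-e_{i(k)}$. Let $Q$ be the generator and $\pi$ the stationary distribution. Fix a nonconstant measurement $M\in[0,1]^n$, binary or graded, and put $\bar M=M-\sum_i\pi_iM_i$. Let $I^1,\dots,I^N$ be independent stationary copies of the chain, indexed by $t\in\R$. The centered measured signal is
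\begin{equation}
Y(t)=\sum_{r=1}^N\bar M(I^r(t)).
\end{equation}
For a channel with binary conductance, $Y$ is the number of open channels minus its mean.

Write $\langle\cdot,\cdot\rangle_\pi$ for the inner product of $L^2(\pi)$. The Dirichlet form is
\[
\D(f)=-\operatorname{Re}\langle f,Qf\rangle_\pi=\frac12\sum_{k}\pi_{i(k)}\alpha_k\,|f(j(k))-f(i(k))|^2 .
\]
Let $q=\max_i|Q_{ii}|$ be the largest exit rate, and let $\gamma$ be the largest number such that $\D(f)\ge\gamma\var_\pi(f)$ for all $f$. Stationarity and the Cauchy-Schwarz inequality give
\begin{equation}\label{eq:basic}
\D(f)\le2q\|f\|_\pi^2,\qquad \|Qf\|_\pi^2\le2q\,\D(f).
\end{equation}
The \emph{stiffness} of the network is $\kappa=2q/\gamma\ge1$. Its \emph{sector constant} \cite{Varadhan} is the smallest $a\ge1$ such that
\begin{equation}\label{eq:sector}
|\langle f,Qg\rangle_\pi|\le a\,\D(f)^{1/2}\D(g)^{1/2}\qquad\text{for all real }f,g.
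\end{equation}
The \emph{affinity} of a cycle is the logarithm of the ratio between the products of its forward and of its backward rates. It is the thermodynamic force driving the cycle, in units of $k_BT$.

\begin{lemma}\label{lem:sector}
Every network has $a\le\sqrt\kappa$. If every edge has a reverse edge and every simple cycle has affinity at most $\mathsf F$, then $a\le1+\mathsf F/4$. In particular, $a=1$ under detailed balance.
\end{lemma}

The affinity bound is a version of an inequality of Ohga, Ito and Kolchinsky \cite{OIK}. A proof is included in Appendix \ref{app:sector}.

\subsection{The Ornstein-Uhlenbeck Approximation and Its Error}\label{ssec:OU}

The approximation used in \cite{ST} is the stationary solution, with components summing to zero, of
\begin{equation}\label{eq:OU}
dX=LX\,dt+B\,dW .
\end{equation}
Here $L=Q^\intercal$, the $k$th column of $B$ is $\sigma_k\zeta_k$ with $\sigma_k^2=N\pi_{i(k)}\alpha_k$, and $W$ consists of one two-sided Brownian motion for each edge. Put $G(t)=M^\intercal X(t)$. The matrix $\Sigma=N(\operatorname{diag}\pi-\pi\pi^\intercal)$ solves $L\Sigma+\Sigma L^\intercal+BB^\intercal=0$. Hence $G$ and $Y$ have the same autocovariance, namely $N\langle\bar M,e^{|t|Q}\bar M\rangle_\pi$.

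A \emph{stationary coupling} is a joint law of $(I^1,\dots,I^N)$ and $W$, with the correct marginals, under which the chains and the increments of $W$ are jointly stationary. We define
\begin{equation}
\Delta_N^2=\inf\ E\big[(Y(t)-G(t))^2\big],
\end{equation}
where the infimum is over stationary couplings. The expectation does not depend on $t$, and the infimum is attained, by the compactness argument at the end of \S\ref{ssec:proof}. This is the error criterion of \cite{ST}, applied to the passage from the population to the OU process. It is also the quadratic form of Ornstein's distance between stationary processes \cite{GNS}. The independent coupling gives the trivial bound $\Delta_N^2\le2\var Y\le N/2$.

Throughout, $C$ and $c$ denote positive absolute constants whose values may change.

\begin{theorem}\label{thm:main}
For every finite irreducible network, every $M\in[0,1]^n$ and every $N\ge1$,
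\begin{equation}\label{eq:main}
\Delta_N^2\le C\,a\,K\log^4\!\Big(2+\frac NK\Big),\qquad K=\log(e\kappa N).
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $N\ge1$ and $a_0\ge1$ be integers, and let $\kappa_0\ge32a_0^2$. There is a network with $a\le a_0$ and $\kappa\le\kappa_0$, and a binary measurement, for which
\begin{equation}
\Delta_N^2\ge c\,\min\Big\{N,\ a_0\log\frac{\kappa_0}{a_0^2}\Big\}.
\end{equation}
If $a_0=1$, the network satisfies detailed balance.
\end{theorem}

For $\kappa_0\ge32a_0^4$, the largest value of $\Delta_N^2$ among networks with $a\le a_0$ and $\kappa\le\kappa_0$ therefore equals $\min\{N,a_0\log\kappa_0\}$ to within a factor $C\log^5(eN)$. Under detailed balance the threshold is determined with no logarithmic loss.

\begin{corollary}\label{cor:threshold}
Let $\kappa_N\ge1$ be any sequence.
\begin{enumerate}
\item[(i)] $\Delta_N^2/N\to0$ uniformly over networks with detailed balance and $\kappa\le\kappa_N$, and over $M\in[0,1]^n$, if and only if $\log\kappa_N=o(N)$.
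\item[(ii)] If detailed balance is not required, the same uniform convergence holds when $\kappa_N\le N^2/\log^{11}N$ for large $N$, and fails when $\kappa_N\ge N^2$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), use $x\log^4(2+1/x)\to0$ as $x=K/N\to0$, and Theorem \ref{thm:lower} with $a_0=1$. For (ii), use $a\le\sqrt\kappa$, and Theorem \ref{thm:lower} with $a_0=\lfloor N/6\rfloor$ and $\kappa_0=N^2$.
\end{proof}

\subsection{A Channel with Many Gating Modes}\label{ssec:example}

The following example proves Theorem \ref{thm:lower}. The channel has many rarely visited gating modes, each active in its own frequency band. At a typical moment most of the modes are unoccupied, whereas the Gaussian process is always active in every band.

Put $d=2a_0$ and
\[
J=\min\Big\{N,\ 1+\Big\lfloor\frac d\pi\log\frac{\kappa_0}{4d^2}\Big\rfloor\Big\}\ \ge\ c\min\Big\{N,\ a_0\log\frac{\kappa_0}{a_0^2}\Big\}.
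\]
The states are a resting state $0$ and the pairs $(l,z)$ with $0\le l<J$ and $z\in\Z/d\Z$. For a constant $\varepsilon\le1/2$ to be chosen, let the probability vector $\pi$ give mass $\varepsilon/(Nd)$ to each pair and the remaining mass to $0$. Let $Q_0$ move $(l,z)$ to $(l,z+1)$ at rate $\rho_l=d^2e^{\pi l/d}$. To obtain $Q$, add a transition from every state to every other state $j$ at rate $\pi_j$. Set $M=1$ on the states $(l,z)$ with $0\le z<a_0$, and $M=0$ elsewhere.

The stationary law is $\pi$, and the added transitions contribute $\var_\pi(f)$ to $\D(f)$. Thus $\gamma\ge1$ and $\kappa\le4\rho_{J-1}\le\kappa_0$. Fourier diagonalization shows that each directed cycle has sector constant $1/\sin(\pi/d)\le a_0$, so $a\le a_0$ by the Cauchy-Schwarz inequality. For $d=2$ the chain satisfies detailed balance.

Write $M=\frac12\mathbf 1_{\{0\}^c}+\sum_lf_l$, where $f_l=\pm\frac12$ on cycle $l$ and $f_l=0$ elsewhere. Correspondingly $Y=Y^*+\sum_lY^l$. On functions of mean zero, $e^{tQ}=e^{-t}e^{tQ_0}$, so these processes are mutually uncorrelated at all lags. We have $\var Y^l=\varepsilon/4$ and $\var Y^*\le\varepsilon J/4$. Hence $v=\var Y$ lies in $[\varepsilon J/4,\varepsilon J/2]$.

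The Fourier modes $e^{\pm2\pi iz/d}$ carry at least a fraction $4/\pi^2$ of the variance of $f_l$. Their contributions to the spectrum of $Y^l$ are Cauchy densities with centers $\pm\omega_l$ and width $\delta_l+1$, where
\[
\omega_l=\rho_l\sin(2\pi/d),\qquad\delta_l=\rho_l\big(1-\cos(2\pi/d)\big)\ge1 .
\]
Each of these densities has mass at least $1/(5\pi)$ in the band
$\mathcal B_l=\{\omega:\omega_l+\delta_l\le|\omega|<\omega_l+2\delta_l\}$. The bands are disjoint, because
\[
\frac{\omega_l+2\delta_l}{\omega_l+\delta_l}=1+\frac1{1+\cot(\pi/d)}\le1+\frac\pi d\le\frac{\rho_{l+1}}{\rho_l}.
\]

Take any stationary coupling, and let $\Pi_l$ be the spectral projection of the time shift onto $\mathcal B_l$. All variables below are evaluated at time $0$. By the preceding paragraph, $\|Y-\sum_l\Pi_lY^l\|_2^2\le(1-c_1)v$, where $c_1>0$ is absolute and does not depend on $\varepsilon$. The variable $Y^l$ vanishes unless cycle $l$ is occupied, an event of probability at most $\varepsilon$. Since $\Pi_lG$ is Gaussian, H\"older's inequality gives
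\[
E[(\Pi_lY^l)\,G]=E[Y^l\,\Pi_lG]\le(3\varepsilon)^{1/4}\|Y^l\|_2\|\Pi_lG\|_2 .
\]
Both $\sum_l\|Y^l\|_2^2$ and $\sum_l\|\Pi_lG\|_2^2$ are at most $v$. Therefore
\[
E[YG]\le\big(\sqrt{1-c_1}+(3\varepsilon)^{1/4}\big)\,v .
\]
For a small absolute $\varepsilon$ this gives $E(Y-G)^2\ge cv\ge cJ$, which proves Theorem \ref{thm:lower}.\qed

\section{Analysis of the Gaussian Approximation for an Arbitrary Graph}\label{sec:analysis}

The difficulty in Theorem \ref{thm:main} is that a channel can remember its hidden state through about $\kappa$ transitions, and $\kappa$ may be exponentially large in $N$. We cannot wait for the chain to mix. Instead we pass the signal through a bank of filters that equalize its spectrum. Condition \eqref{eq:sector} implies that the entire hidden past gives very little information about the conditional \emph{mean} of the filtered signal. This turns out to be enough to control its higher moments as well. We obtain one coupling for each height of the power spectrum, and then combine these couplings using relative entropy.

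Several tools are borrowed. The gradual replacement of summands by Gaussians and the weighted form of Talagrand's inequality \cite{Talagrand} are used as in Zhai \cite{Zhai}. The estimate of the score of a smoothed sum follows the approach of Bonis \cite{Bonis}. Coupling successive conditional laws is Marton's method \cite{Marton}, and the bound on the filter bank is an elementary relative of Rubio de Francia's inequality \cite{Rubio}.

From now on $k$ indexes time samples. We write $\Wa(U,V)$ for the quadratic Wasserstein distance between the laws of two random vectors.

\subsection{Regularity of the Power Spectrum}

Sample one individual at spacing $h=1/(Nq)$. Let $x_k=\bar M(I(kh))$, so that $|x_k|\le1$, and let $\F_k$ be the history of that individual up to time $kh$. Let $P=e^{hQ}$, acting on complex functions of mean zero, and define
\[
\|f\|_*^2=\|f\|_\pi^2-\|Pf\|_\pi^2,\qquad u_\theta=(\Id-e^{-i\theta}P)^{-1}\bar M,\qquad S(\theta)=\sum_{k\in\Z}E[x_0x_k]e^{-ik\theta}.
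\]
Frequencies lie in $[-\pi,\pi]$, and $\operatorname{dist}$ denotes distance modulo $2\pi$. A \emph{filter} is a finitely supported sequence $(\varphi_l)_{l\ge0}$. We put $\hat\varphi(\theta)=\sum_l\varphi_le^{-il\theta}$ and $(\varphi*x)_k=\sum_l\varphi_lx_{k-l}$.

\begin{lemma}\label{lem:spectrum}
We have $0<S(\theta)=\|u_\theta\|_*^2\le N\kappa$, and for $\theta\ne0$ and every $\omega$,
\begin{equation}\label{eq:slow}
\|u_\theta-u_\omega\|_*\le Ca\,\frac{\operatorname{dist}(\theta,\omega)}{|\theta|}\,\|u_\omega\|_* .
\end{equation}
If $\varphi$ is a filter and $\hat\varphi(\theta)u_\theta=\sum_{l\ge0}g_le^{-il\theta}$, then
\begin{equation}\label{eq:pred}
\sum_{k\ge0}E\big|E[(\varphi*x)_k\mid\F_0]\big|^2=\sum_{l\ge0}(l+1)\|g_l\|_*^2 .
\end{equation}
\end{lemma}

Now fix a group of $\nu\le N$ individuals. For a level $s>0$, let
\[
\Omega_s=\{\theta:\nu S(\theta)>s\},\qquad\Omega_s'=\{\theta\in\Omega_s:|\theta|\ge a/s\}.
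\]

\begin{lemma}\label{lem:bank}
There are absolute constants $c_0,C_0>0$ with the following property. Let $s\ge1$ and $J_s=\log(e+s|\Omega_{c_0s}|)$. There is a finite family of real filters $\varphi$ such that the vector $\eta_k=((\varphi*x)_k)_\varphi$ and the function $\Phi(\theta)=\sum_\varphi|\hat\varphi(\theta)|^2$ satisfy:
\begin{enumerate}
\item[A.] $\nu S(\theta)\Phi(\theta)\le C_0$ for all $\theta$, and $\nu S(\theta)\Phi(\theta)\ge c_0$ for $\theta\in\Omega_s'$;
\item[B.] $|\eta_k|^2\le C_0J_s/s$ on every sample path;
\item[C.] $\nu\sum_{k\ge0}E\big|E[\eta_k\mid\F_0]\big|^2\le C_0\,aJ_s$.
\end{enumerate}
\end{lemma}

These lemmas are proved in Appendices \ref{app:spectrum} and \ref{app:bank}.

\subsection{Two Coupling Lemmas}

The first lemma converts the three properties above into a coupling. It makes no assumption on the mixing time.

\begin{lemma}\label{lem:couple}
Let $\eta_k$ be the output of a finite family of real filters applied to $x$, and let $w\ge1$ be an integer. Suppose that $(\eta_1,\dots,\eta_w)$ has covariance matrix at most $(C_0/\nu)\Id$, and that
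\[
|\eta_k|^2\le\frac1{4w},\qquad\nu\sum_{k\ge0}E\big|E[\eta_k\mid\F_0]\big|^2\le\beta .
\]
Let $U$ be the sum of $\nu$ independent copies of $(\eta_1,\dots,\eta_m)$, let $U^G$ be a centered Gaussian vector with the same covariance, and let $Z$ be an independent standard Gaussian vector. Then
\[
\Wa^2(U+Z,\ U^G+Z)\le C\beta\lceil m/w\rceil .
\]
\end{lemma}

The second lemma merges couplings built separately for different levels.

\begin{lemma}\label{lem:merge}
Let $\bg$ be a centered Gaussian vector with covariance $\Lambda>0$, let $\by$ be an independent square integrable vector, and let $b>0$. Let $\mathsf P_s$ be the spectral projection of $\Lambda$ onto its eigenvalues larger than $s$, and put
\[
e_s=\Wa^2\Big(\Lambda^{-1/2}\mathsf P_s(\by+b\,\bg),\ \sqrt{b^2+1}\,\Lambda^{-1/2}\mathsf P_s\bg\Big).
\]
Then
\[
\Wa^2\Big(\mathsf P_1\big(\by+\sqrt{b^2+1}\,\bg\big),\ \sqrt{b^2+2}\,\mathsf P_1\bg\Big)\le2(b^2+2)\sum_{s=1,2,4,\dots}s\,e_s .
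\]
\end{lemma}

The proofs are in Appendices \ref{app:couple} and \ref{app:merge}.

\subsection{Proof of Main Theorem}\label{ssec:proof}

We work with $m$ samples and let $m\to\infty$. In this subsection $O(1)$ denotes a quantity that stays bounded in this limit, with the network and $N$ fixed.

Let $\by_\nu\in\R^m$ be the sum of $\nu$ independent copies of $(x_1,\dots,x_m)$. Let $\Lambda_1$ be the circulant matrix with eigenvalues $S(\theta)$, $\theta\in(2\pi/m)\Z$ modulo $2\pi$, and let $\bg_\tau$ be centered Gaussian with covariance $\tau\Lambda_1$. Terms in a sum of such vectors are independent. Correlations decay exponentially, so the covariance of $\by_\nu$ differs from $\nu\Lambda_1$ by $O(1)$ in trace norm.

We use three standard facts. Adding an independent vector to both arguments does not increase $\Wa$. The squared distance between centered Gaussian vectors is at most the trace norm of the difference of their covariances, by the Powers-St{\o}rmer inequality \cite{PS}. Finally, a coupling of orthogonal projections of two vectors extends to a coupling of the vectors, at an extra squared cost of at most twice the sum of the second moments of the remaining components.

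\medskip\noindent\emph{Step 1: one level.}
Fix $\nu\le N$. Take $\by=\by_\nu$, $\bg=\bg_\nu$, $\Lambda=\nu\Lambda_1$ and $b^2=1/c_0$ in Lemma \ref{lem:merge}. We claim that for $s\ge1$,
\begin{equation}\label{eq:level}
e_s\le Cm\,\frac{aJ_s^2}s+O(1).
\end{equation}
Any coupling gives $e_s\le Cm+O(1)$. We may therefore assume that $w=\lfloor s/(4C_0J_s)\rfloor$ is at least $1$.

Let $F$ be circular convolution with the family of filters from Lemma \ref{lem:bank}. The spectral density matrix of $\eta$ has trace $S\Phi\le C_0/\nu$, so Lemma \ref{lem:couple} applies with $\beta=C_0aJ_s$. Circular and ordinary convolution differ in $O(1)$ bounded coordinates, and the covariances of $F\bg$ and $U^G$ differ by $O(1)$ in trace norm. Hence
\begin{equation}\label{eq:filtered}
\Wa^2(F\by+Z,\ F\bg+Z)\le Cm\,aJ_s^2/s+O(1).
\end{equation}

The matrix $F^\intercal F$ is circulant with eigenvalues $\Phi(\theta)$. Let $\mathsf P'$ project onto the frequencies in $\Omega_s'$, and set
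\[
T=\Lambda^{-1/2}(F^\intercal F)^{-1}\mathsf P'F^\intercal ,
\]
the inverse being taken on the range of $\mathsf P'$. Then $TF=\Lambda^{-1/2}\mathsf P'$, and $TT^\intercal\le b^2\mathsf P'$ by part A of Lemma \ref{lem:bank}. Apply $T$ to both vectors in \eqref{eq:filtered}, and add an independent Gaussian vector with covariance $b^2\mathsf P'-TT^\intercal$. The results have the laws of $\Lambda^{-1/2}\mathsf P'(\by+b\,\bg)$ and $\sqrt{b^2+1}\,\Lambda^{-1/2}\mathsf P'\bg$, and the squared distance has grown by a factor of at most $b^2$.

The projection $\mathsf P_s-\mathsf P'$ has rank at most $am/s+1$. Extending the coupling to its range costs at most $Cam/s+O(1)$. This proves \eqref{eq:level}.

\medskip\noindent\emph{Step 2: all levels.}
Since $\nu S\le N^2\kappa$, only the first $K'=\lceil3K\rceil$ dyadic levels can have $e_s\ne0$. Moreover,
\[
\sum_{s=1,2,4,\dots}s\,|\Omega_{c_0s}|\le\frac2{c_0}\int_{-\pi}^\pi\nu S(\theta)\,d\theta\le CN .
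\]
The function $\log^2(e+x)$ is concave for $x\ge0$. The sum of $J_s^2$ over these $K'$ levels is therefore at most $K'\log^2(e+CN/K')$. Apply Lemma \ref{lem:merge}, and extend the coupling to the eigenvalues of $\Lambda$ that do not exceed $1$, at cost $Cm+O(1)$. We obtain, for every $\nu\le N$,
\begin{equation}\label{eq:swap}
\Wa^2\big(\by_\nu+\bg_{(b^2+1)\nu},\ \bg_{(b^2+2)\nu}\big)\le Cm\,aK\log^2(2+N/K)+O(1).
\end{equation}

\medskip\noindent\emph{Step 3: removing the added Gaussian.}
By \eqref{eq:swap}, if $\nu\le N'\le N$ and $(b^2+1)\nu\le\tau$, then $\by_{N'}+\bg_\tau$ can be replaced by $\by_{N'-\nu}+\bg_{\tau+\nu}$ at the cost shown there. Start from $\by_N+\bg_{\tau_0}$ with $\tau_0=(b^2+1)\lceil K\rceil$, and always take the largest admissible integer $\nu$. Each replacement except possibly the last multiplies $\tau$ by at least $1+1/(2b^2+2)$. After at most $C\log(2+N/K)$ replacements we reach $\bg_{N+\tau_0}$.

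Adding $\bg_{\tau_0}$ at the start and removing it at the end each have squared cost at most $CmK+O(1)$. The triangle inequality gives
\begin{equation}\label{eq:discrete}
\limsup_{m\to\infty}\frac1m\Wa^2(\by_N,\bg_N)\le C\,aK\log^4(2+N/K).
\end{equation}
The same bound holds with $\bg_N$ replaced by $(G(h),\dots,G(mh))$, whose covariance differs from $N\Lambda_1$ by $O(1)$ in trace norm.

\medskip\noindent\emph{Step 4: continuous time.}
Extend an optimal coupling of the $m$ samples to a coupling of $(I^1,\dots,I^N)$ with $(X,W)$, using the conditional laws given the samples. By \eqref{eq:basic}, $\|Q\|_\pi\le2q$. For $0\le t\le h$ we thus have
\[
E\big(Y(kh+t)-Y(kh)\big)^2\le2N\cdot2qh\cdot\var_\pi(M)\le1,
\]
and likewise for $G$. So the average of $E(Y(t)-G(t))^2$ over $[h,(m+1)h]$ also obeys the bound \eqref{eq:discrete}.

Shift this coupling by a time chosen uniformly from that interval. The marginal laws do not change, so the shifted couplings are tight on path space. Every limit point as $m\to\infty$ is a stationary coupling. The functional $\int_0^1(Y-G)^2dt$ is continuous and nonnegative, so the bound passes to the limit. This proves Theorem \ref{thm:main}.\qed

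\section{Application: Reduced Models of Channels under Voltage Clamp}\label{sec:app}

\subsection{Edge Importance and the Exact Population}

For $\mathcal E'\subset\mathcal E$, let $G_{\mathcal E'}$ be the stationary measured output of \eqref{eq:OU} after the columns of $B$ indexed by $\mathcal E'$ have been set to zero. The importance of an edge $e$, as defined in \cite{ST}, can be written as
\[
R_e=\sigma_e^2\int_0^\infty(M^\intercal e^{Lt}\zeta_e)^2\,dt .
\]
The It\^o isometry gives $E(G-G_{\mathcal E'})^2=\sum_{e\in\mathcal E'}R_e$.

\begin{corollary}\label{cor:shield}
In the setting of Theorem \ref{thm:main}, there is a single stationary coupling with the following properties.
\begin{enumerate}
\item[(i)] For every $\mathcal E'\subset\mathcal E$ and every $t$,
\[
\bigg|\,\|Y(t)-G_{\mathcal E'}(t)\|_2-\Big(\sum_{e\in\mathcal E'}R_e\Big)^{1/2}\bigg|\le\Delta_N .
\]
\item[(ii)] Under detailed balance there is a process $\tilde G$, distributed as a sum of at most $C\log(e\kappa)\log(eN)$ independent scalar OU processes, such that $\|Y(t)-\tilde G(t)\|_2\le\Delta_N+C$ for every $t$.
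\end{enumerate}
\end{corollary}

\begin{proof}
Take a coupling that attains $\Delta_N$. Part (i) is the triangle inequality.

For (ii) we use Gauss quadrature on geometric intervals, a standard device for Markovian approximation \cite{Harms}. Under detailed balance, the spectral density of $G$ is $S_G(\omega)=\int\operatorname{Re}(\lambda+i\omega)^{-1}\mu(d\lambda)$ for a positive measure $\mu$ on $[\gamma,\kappa\gamma]$. Cover this interval by at most $1+\log_2\kappa$ disjoint intervals $[\lambda_0,2\lambda_0)$. On each, replace $\mu$ by a positive measure with at most $p$ atoms and the same moments up to order $2p-1$.

The Taylor polynomial of $(\lambda+i\omega)^{-1}$ of that order about $\lambda=3\lambda_0/2$ has error at most $C9^{-p}\lambda_0/(\lambda_0^2+\omega^2)$ on the interval. The resulting density $\tilde S$ therefore satisfies $|\tilde S/S_G-1|\le C9^{-p}$. Each atom is the spectrum of a scalar OU process. Take $p=\lceil\log(eN)\rceil$, and obtain $\tilde G$ from $G$ by the Fourier multiplier $(\tilde S/S_G)^{1/2}$. Then $E(G-\tilde G)^2\le CN81^{-p}\le C$.
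\end{proof}

The importances are proportional to $N$, while the bound on $\Delta_N^2$ grows only as a power of $\log N$. Part (i) thus turns edge importance into a statement about trajectories of the discrete population.

\subsection{Hodgkin-Huxley Channels and Large Graphs}

The Hodgkin-Huxley channels consist of independent two-state gates, so $a=1$ at every fixed voltage. For the potassium channel, $\gamma=\alpha_n+\beta_n$ and $q\le4\gamma$, which gives $\kappa\le8$. Hence $\Delta_N^2\le C\log^5(eN)$ with one constant for all voltages, including those at which several states are almost always empty. For the sodium channel, $\kappa\le8\max\{\tau_m/\tau_h,\tau_h/\tau_m\}$, where $\tau_m$ and $\tau_h$ are the time constants of the gates. The voltage enters the bound only through the logarithm of their ratio.

Next consider any connected undirected graph with unit rates, such as a connected sample from the Erd\H{o}s-R\'enyi ensemble studied in \cite{ST}. Following a path from the minimum to the maximum of $f$ gives $\D(f)\ge(\max f-\min f)^2/n^2$. Thus $\kappa\le2n^3$, and
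\[
\Delta_N^2\le C\log(nN)\log^4(eN).
\]
By Corollary \ref{cor:threshold}, the error is $o(N)$ as soon as $N/\log n\to\infty$. The population may be exponentially smaller than the number of states.

\section{Discussion}\label{sec:discuss}

Stochastic shielding rests on the observation that a measurement sees little of the noise generated in distant parts of a network. Theorem \ref{thm:main} shows that a measurement also sees little of the network's discreteness. The occupancy vector may consist almost entirely of zeros and ones while the measured signal stays close to a Gaussian process at all times.

\medskip\noindent{\bf The role of detailed balance}\\
The quantity $a\log\kappa$ counts, roughly, the frequency bands that a network can address separately. Under detailed balance every spectral feature is at least about an octave wide. A driven cycle can produce a resonance of relative width $1/a$. The example of \S\ref{ssec:example} defeats the Gaussian approximation by having fewer than one active channel per band, and Theorem \ref{thm:main} shows that, up to logarithmic factors, no network does worse. By Lemma \ref{lem:sector}, networks with bounded cycle affinities obey the same bound as equilibrium networks, up to a constant.

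\medskip\noindent{\bf Scope of the result}\\
The error is measured in units of one channel. The bound is informative when $N\var_\pi(M)$ exceeds the right side of \eqref{eq:main}, and it does not make a signal consisting of rare isolated openings Gaussian. We have not optimized $C$ or the power of $\log N$. For a fixed network, the results of \cite{Kurtz,Prodhomme} have a smaller power and control the maximal error over a time window. Our coupling is an existence statement and need not be causal. Finally, the proof uses constant rates and independent individuals. It does not cover a freely evolving membrane potential, which couples the channels to one another.

\begin{thebibliography}{99}
\bibitem{BarbourLuczak} A.~D. Barbour and M.~J. Luczak. Central limit approximations for Markov population processes with countably many types. arXiv:1201.5538, 2012.
\bibitem{BibbonaSirovich} E.~Bibbona and R.~Sirovich. Strong approximation of density dependent Markov chains on bounded domains. arXiv:1704.07481, 2017.
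\bibitem{Bonis} T.~Bonis. Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. \emph{Probab. Theory Related Fields} 178:827--860, 2020.
\bibitem{EMZ} R.~Eldan, D.~Mikulincer and A.~Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. \emph{Ann. Probab.} 48:2494--2524, 2020.
\bibitem{FSWW} X.~Fang, Z.-Y. Su, J.~Wang and X.~Wang. Sharp fourth-moment Wasserstein CLT bounds. arXiv:2610.35354, 2026.
\bibitem{FoxLu} R.~F. Fox and Y.~Lu. Emergent collective behavior in large numbers of globally coupled independently stochastic ion channels. \emph{Phys. Rev. E} 49:3421--3431, 1994.
\bibitem{GNS} R.~M. Gray, D.~L. Neuhoff and P.~C. Shields. A generalization of Ornstein's $\bar d$ distance with applications to information theory. \emph{Ann. Probab.} 3:315--328, 1975.
\bibitem{Gross} L.~Gross. Logarithmic Sobolev inequalities. \emph{Amer. J. Math.} 97:1061--1083, 1975.
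\bibitem{Harms} P.~Harms. Strong convergence rates for Markovian representations of fractional processes. \emph{Discrete Contin. Dyn. Syst. Ser. B} 26, 2021.
\bibitem{KMT} J.~Koml\'os, P.~Major and G.~Tusn\'ady. An approximation of partial sums of independent RV's, and the sample DF. I. \emph{Z. Wahrsch. Verw. Gebiete} 32:111--131, 1975.
\bibitem{Kurtz} T.~G. Kurtz. Strong approximation theorems for density dependent Markov chains. \emph{Stochastic Process. Appl.} 6:223--240, 1978.
\bibitem{Marton} K.~Marton. Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. \emph{Ann. Probab.} 24:857--866, 1996.
\bibitem{OIK} N.~Ohga, S.~Ito and A.~Kolchinsky. Thermodynamic bound on the asymmetry of cross-correlations. \emph{Phys. Rev. Lett.} 131:077101, 2023.
\bibitem{OrioSoudry} P.~Orio and D.~Soudry. Simple, fast and accurate implementation of the diffusion approximation algorithm for stochastic ion channels with multiple states. \emph{PLoS ONE} 7:e36670, 2012.
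\bibitem{PS} R.~T. Powers and E.~St{\o}rmer. Free states of the canonical anticommutation relations. \emph{Comm. Math. Phys.} 16:1--33, 1970.
\bibitem{Prodhomme} A.~Prodhomme. Strong Gaussian approximation of metastable density-dependent Markov chains on large time scales. arXiv:2010.06861, 2020.
\bibitem{Rubio} J.~L. Rubio de Francia. A Littlewood-Paley inequality for arbitrary intervals. \emph{Rev. Mat. Iberoamericana} 1(2):1--14, 1985.
\bibitem{SG} N.~T. Schmandt and R.~F. Gal\'an. Stochastic-shielding approximation of Markov chains and its application to efficiently simulate random ion-channel gating. \emph{Phys. Rev. Lett.} 109:118101, 2012.
\bibitem{SGT} D.~R. Schmidt, R.~F. Gal\'an and P.~J. Thomas. Stochastic shielding and edge importance for Markov chains with timescale separation. \emph{PLoS Comput. Biol.} 14:e1006206, 2018.
\bibitem{ST} D.~R. Schmidt and P.~J. Thomas. Measuring edge importance: a quantitative analysis of the stochastic shielding approximation for random processes on graphs. \emph{J. Math. Neurosci.} 4:6, 2014. arXiv:1308.5179.
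\bibitem{Talagrand} M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6:587--600, 1996.
\bibitem{Varadhan} S.~R.~S. Varadhan. Self diffusion of a tagged particle in equilibrium for asymmetric mean zero random walk with simple exclusion. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 31:273--285, 1995.
\bibitem{Zhai} A.~Zhai. A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. \emph{Probab. Theory Related Fields} 170:821--845, 2018.
\end{thebibliography}

\appendix

\section{Estimates on the Network}

\subsection{Proof of Lemma \ref{lem:sector}}\label{app:sector}

Since $Qg$ has mean zero, \eqref{eq:basic} gives
$|\langle f,Qg\rangle_\pi|^2\le\var_\pi(f)\|Qg\|_\pi^2\le\kappa\,\D(f)\D(g)$.

For the second claim, let $p_{ij}=\pi_iQ_{ij}$ for $i\ne j$, and let $\D(f,g)$ be the symmetric bilinear form associated with $\D$. Then
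\[
\langle f,Qg\rangle_\pi+\D(f,g)=\sum_{(i,j):\,p_{ij}>p_{ji}}(p_{ij}-p_{ji})\,\frac{f_i+f_j}2\,(g_j-g_i).
\]
The net current $p_{ij}-p_{ji}$ is divergence free. It is therefore a sum of flows, with weights $w_{\mathcal C}>0$, around simple cycles $\mathcal C$ that follow its direction. Write $\nabla f=f_j-f_i$. On one cycle we may subtract a constant from $f$ so that $|f|\le\frac14\sum_{\mathcal C}|\nabla f|$. That cycle then contributes at most $\frac14w_{\mathcal C}\sum_{\mathcal C}|\nabla f|\sum_{\mathcal C}|\nabla g|$ in absolute value.

Put $t_{ij}=(p_{ij}-p_{ji})/(p_{ij}+p_{ji})\le\frac12\log(p_{ij}/p_{ji})$. Then $\sum_{\mathcal C}t\le\mathsf F/2$, and so
\[
\Big(\sum_{\mathcal C}|\nabla f|\Big)^2\le\frac{\mathsf F}2\sum_{\mathcal C}\frac{|\nabla f|^2}t,\qquad\sum_{\mathcal C}w_{\mathcal C}\sum_{\mathcal C}\frac{|\nabla f|^2}t\le2\D(f).
\]
The Cauchy-Schwarz inequality over cycles bounds the total by $(\mathsf F/4)\D(f)^{1/2}\D(g)^{1/2}$.\qed

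\subsection{Proof of Lemma \ref{lem:spectrum}}\label{app:spectrum}

Write $I_k=I(kh)$. We have $\|P\|_\pi\le e^{-\gamma h}$ on functions of mean zero, and $g_l=\sum_{j\le l}\varphi_jP^{l-j}\bar M$. Telescoping gives
\[
(\varphi*x)_k=\sum_{l\ge0}\big[g_l(I_{k-l})-(Pg_l)(I_{k-l-1})\big].
\]
The terms are martingale differences with variances $\|g_l\|_*^2$. Conditioning on $\F_0$ retains those with $l\ge k$, which proves \eqref{eq:pred}. The same formula gives $E|(\varphi*x)_0|^2=(2\pi)^{-1}\int|\hat\varphi|^2\|u_\theta\|_*^2\,d\theta$ for every filter, so $S(\theta)=\|u_\theta\|_*^2>0$. Summing the correlations gives $S\le\frac14\coth(\gamma h/2)\le\frac14(1+N\kappa)\le N\kappa$.

To prove \eqref{eq:slow}, let $\|\cdot\|_\D$ denote the operator norm induced by $\D^{1/2}$ on functions of mean zero. By \eqref{eq:basic}, $\|hQ\|_\D\le2qh\le2$. Hence $\|e^{\pm tQ}\|_\D\le e^2$ for $0\le t\le h$, and
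\[
\|f\|_*^2=2\int_0^h\D(e^{tQ}f)\,dt
\]
lies between $ch\D(f)$ and $Ch\D(f)$. It suffices to prove \eqref{eq:slow} in the norm $\D^{1/2}$.

For real $\xi\ne0$, let $v=(i\xi-Q)^{-1}Qf$. Taking the real part of the inner product of $(i\xi-Q)v=Qf$ with $v$ gives
\[
\D(v)=\operatorname{Re}\langle v,Qf\rangle_\pi\le a\,\D(v)^{1/2}\D(f)^{1/2}.
\]
Since $i\xi(i\xi-Q)^{-1}f=f+v$, we conclude that $\|(i\xi-Q)^{-1}\|_\D\le2a/|\xi|$.

Now put $A=i\theta-hQ$. Then $\|A^{-1}\|_\D\le2a/|\theta|$ and $\|A\|_\D\le\pi+2$. The power series of $z/(1-e^{-z})$ has radius of convergence $2\pi>\pi+2$. Therefore
\[
\big\|(\Id-e^{-i\theta}P)^{-1}\big\|_\D=\big\|(\Id-e^{-A})^{-1}\big\|_\D\le Ca/|\theta| .
\]
Inequality \eqref{eq:slow} follows from the identity
$u_\theta-u_\omega=(e^{-i\theta}-e^{-i\omega})(\Id-e^{-i\theta}P)^{-1}Pu_\omega$.\qed

\subsection{Proof of Lemma \ref{lem:bank}}\label{app:bank}

For $j\ge0$ define an octave, a length and a grid by
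\[
O_j=(2^{-j-1}\pi,\,2^{-j}\pi],\qquad\ell_j=\lceil a\rceil2^j,\qquad\Theta_j=O_j\cap\ell_j^{-1}\Z .
\]
The octave is longer than $1/\ell_j$, so each of its points is within $1/\ell_j$ of $\Theta_j$. Also $|\Theta_j|\le Ca$. For $\omega\in\Theta_j$ and $\ell=\ell_j$, define a complex filter $\phi^\omega$, supported in $\{0,\dots,4\ell-1\}$, by
\[
\hat\phi^\omega(\theta)=\Big(\frac{1-e^{-i\theta}}\omega\Big)^2\Big(\frac1\ell\sum_{l=0}^{\ell-1}e^{-il(\theta-\omega)}\Big)^4 .
\]

Put $t=|\theta|/\omega$ and $y=\ell\operatorname{dist}(\theta,\omega)$. Since $1/\omega\le a/\omega\le\ell$, we have $t\le1+y$. The normalized geometric sum is bounded by $C/(1+y)$, and its derivative by $C\ell/(1+y)$. Thus
\begin{equation}\label{eq:phi}
|\hat\phi^\omega|\le\frac{Ct^2}{(1+y)^4},\qquad|\partial_\theta\hat\phi^\omega|\le\frac{C\ell t}{(1+y)^3}.
\end{equation}
From \eqref{eq:slow} we get $t\|u_\theta\|_*\le C(1+y)\|u_\omega\|_*$. Letting the two frequencies in \eqref{eq:slow} merge gives $t\|\partial_\theta u_\theta\|_*\le C\ell\|u_\theta\|_*$. Consequently $\hat g(\theta)=\hat\phi^\omega(\theta)u_\theta$ satisfies
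\begin{equation}\label{eq:g}
\|\hat g\|_*\le\frac{Ct}{(1+y)^3}S(\omega)^{1/2},\qquad\|\partial_\theta\hat g\|_*\le\frac{C\ell}{(1+y)^2}S(\omega)^{1/2}.
\end{equation}
If $\theta\in O_j$ and $y\le1$, the definition of $\phi^\omega$ and \eqref{eq:slow}, used in both directions, give
\begin{equation}\label{eq:near}
|\hat\phi^\omega(\theta)|\ge c,\qquad cS(\omega)\le S(\theta)\le CS(\omega).
\end{equation}

Select those $\omega\in\Theta_j$, $j\ge0$, that are within $1/\ell_j$ of $\Omega_s'\cap O_j$. Our family consists of the real and imaginary parts of $\phi^\omega/\sqrt{\nu S(\omega)}$ for the selected $\omega$. If $\Omega_s'$ is empty, so is the family, and there is nothing to prove.

By \eqref{eq:near}, a selected $\omega$ has $\nu S(\omega)\ge cs$. For $c_0$ small enough, $\Omega_{c_0s}$ also contains an interval of length $1/\ell_j$ near $\omega$. Moreover $2^{-j}\pi\ge a/s$. Every octave in use therefore satisfies
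\[
1/|\Omega_{c_0s}|\le\ell_j\le2\pi s .
\]
So at most $CJ_s$ octaves and $CaJ_s$ filters are used.

\medskip\noindent\emph{Part A.}
We have
\[
\nu\Phi(\theta)=\sum_\omega\frac{|\hat\phi^\omega(\theta)|^2+|\hat\phi^\omega(-\theta)|^2}{2S(\omega)},
\]
and $S$ is even. The lower bound follows from \eqref{eq:near}. For the upper bound, \eqref{eq:g} and $t\le1+y$ give
\[
\frac{S(\theta)|\hat\phi^\omega(\theta)|^2}{S(\omega)}\le\frac{C\min\{t^2,t^{-2}\}}{(1+y)^2}.
\]
Within octave $j$, the sum of $(1+y)^{-2}$ over $\omega$ is at most $C$, and $t$ is comparable to $2^j|\theta|$. The sum over $j$ is then bounded by two geometric series.

\medskip\noindent\emph{Part B.}
Fix $j$ and $k$, and let $v$ be the restriction of $x$ to the $4\ell$ indices ending at $k$. By \eqref{eq:phi}, $|\hat\phi^\omega|\le C(1+y)^{-2}$. The Cauchy-Schwarz inequality gives
\[
\sum_{\omega\in\Theta_j}|(\phi^\omega*x)_k|^2\le\sum_{\omega\in\Theta_j}\Big(\int|\hat\phi^\omega|\Big)\Big(\int|\hat\phi^\omega||\hat v|^2\Big)\le\frac C\ell\int|\hat v|^2\le C .
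\]
Divide by $\nu S(\omega)\ge cs$ and sum over the octaves in use.

\medskip\noindent\emph{Part C.}
By \eqref{eq:g} and Parseval's identity, $\sum_l\|g_l\|_*^2\le CS(\omega)/\ell$ and $\sum_ll^2\|g_l\|_*^2\le C\ell S(\omega)$. Hence $\sum_l(l+1)\|g_l\|_*^2\le CS(\omega)$. By \eqref{eq:pred}, each selected $\omega$ contributes at most $C$ to the sum in part C.\qed

\section{Proofs of the Coupling Lemmas}

We write $H(\mu\,|\,\mu')$ for relative entropy, and $\|\cdot\|$ for the Hilbert-Schmidt norm of a tensor. For $\mu'=\mathcal N(0,\Sigma)$ we use the inequalities of Talagrand \cite{Talagrand} and Gross \cite{Gross}:
\begin{equation}\label{eq:TG}
\Wa^2(\mu,\mu')\le2\lambda_{\max}(\Sigma)\,H(\mu\,|\,\mu'),\qquad H(\mu\,|\,\mu')\le\frac12\int\Big|\Sigma^{1/2}\nabla\log\frac{d\mu}{d\mu'}\Big|^2d\mu .
\end{equation}

\subsection{An Entropy Bound for Conditionally Centered Sums}

\begin{lemma}\label{lem:entropy}
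Let $\xi$ be a random vector and $\mathcal A$ a $\sigma$-field with $|\xi|\le1$ and $E[\xi\mid\mathcal A]=0$. Let $(\xi^r,\mathcal A^r)$, $r\le\nu$, be independent copies, and let $\mathcal A^*$ be generated by all the $\mathcal A^r$. Put $\Gamma=\nu E[\xi\xi^\intercal]$ and $V=\sum_r\xi^r+Z$, where $Z$ is an independent standard Gaussian vector. Then
\begin{equation}\label{eq:entropy}
E\,H\big(\operatorname{Law}(V\mid\mathcal A^*)\,\big|\,\mathcal N(0,\Id+\Gamma)\big)\le C\Big(\nu E\big\|E[\xi^{\otimes2}\mid\mathcal A]\big\|^2+\nu^2\big\|E\xi^{\otimes3}\big\|^2+\nu^2\big\|E\xi^{\otimes4}\big\|^2\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\tilde\xi^r$ be a conditionally independent copy of $\xi^r$ given $\mathcal A^r$, and let $\tilde E$ integrate over it alone. Put $d^r=\tilde\xi^r-\xi^r$ and $\chi(v)=\exp(\langle v,Z\rangle-|v|^2/2)$. For bounded $f$, exchanging the two copies and then shifting $Z$ gives
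\[
E[\xi^rf(V)\mid\mathcal A^*]=E[\tilde\xi^rf(V+d^r)\mid\mathcal A^*]=E[\tilde\xi^r\chi(d^r)f(V)\mid\mathcal A^*].
\]
Let $\Gamma^r=E[\xi^r(\xi^r)^\intercal\mid\mathcal A^r]$. Since $\tilde E\tilde\xi^r=0$,
\[
\tilde E[\tilde\xi^r\chi(d^r)]=\Gamma^rZ+T^r,\qquad T^r=\tilde E\big[\tilde\xi^r\big(\chi(d^r)-1-\langle d^r,Z\rangle\big)\big].
\]
With $T^*=(\sum_r\Gamma^r-\Gamma)Z+\sum_rT^r$, it follows that
\[
V=(\Id+\Gamma)\,E[Z\mid V,\mathcal A^*]+E[T^*\mid V,\mathcal A^*].
\]
The gradient of the logarithm of the conditional density of $V$ is $-E[Z\mid V,\mathcal A^*]$. For the density relative to $\mathcal N(0,\Id+\Gamma)$, this gradient is therefore $(\Id+\Gamma)^{-1}E[T^*\mid V,\mathcal A^*]$. By \eqref{eq:TG}, the left side of \eqref{eq:entropy} is at most $\frac12E|T^*|^2$.

Each $T^r$ is orthogonal to linear functions of $Z$, so
\[
E|T^*|^2\le\nu E\|\Gamma^1\|^2+\nu E|T^1|^2+\nu^2\big|E\langle T^1,T^2\rangle\big| .
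\]
Let $\psi(x)=e^x-1-x$. Integration over $Z$ gives
\[
E\big[(\chi(v)-1-\langle v,Z\rangle)(\chi(v')-1-\langle v',Z\rangle)\big]=\psi(\langle v,v'\rangle).
\]

For the diagonal term, take three conditionally independent copies of $\xi$ given $\mathcal A$, and let $q_{ij}$ be their inner products. Then
\[
E|T^1|^2=E\big[q_{12}\,\psi(q_{33}+q_{12}-q_{13}-q_{23})\big].
\]
Conditional centering gives $E[q_{12}\psi(q_{33})]=0$, and $\psi$ is Lipschitz on $[-4,4]$. Hence $E|T^1|^2\le CEq_{12}^2=CE\|\Gamma^1\|^2$.

For the cross term, let $z=\langle d^1,d^2\rangle$, so that $E\langle T^1,T^2\rangle=E[\langle\tilde\xi^1,\tilde\xi^2\rangle\psi(z)]$. We have $|\psi(z)-z^2/2|\le C|z|^3$. By independence and conditional centering,
\[
E\big[\langle\tilde\xi^1,\tilde\xi^2\rangle z^2\big]=\big\|E[\tilde\xi^1\otimes d^1\otimes d^1]\big\|^2=\big\|E\xi^{\otimes3}\big\|^2 .
\]
Finally, $z$ is a signed sum of four variables, each distributed as $\langle\xi^1,\xi^2\rangle$. H\"older's inequality bounds the remainder by $CE\langle\xi^1,\xi^2\rangle^4=C\|E\xi^{\otimes4}\|^2$.
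\end{proof}

\subsection{Proof of Lemma \ref{lem:couple}}\label{app:couple}

\emph{One window.} Put $\xi_k=\eta_k-E[\eta_k\mid\F_0]$ and $\xi=(\xi_1,\dots,\xi_w)$. Then $|\xi_k|^2\le1/w$, so $|\xi|\le1$. The covariance of $\xi$ is at most $(C_0/\nu)\Id$, which gives Bessel's inequality
\begin{equation}\label{eq:bessel}
\sum_{k=1}^w\big\|E[\xi_k\otimes A]\big\|^2\le\frac{C_0}\nu E\|A\|^2
\end{equation}
for every random tensor $A$. For $1\le j\le k$, the vector $E[\xi_k\mid\F_j]=E[\eta_k\mid\F_j]-E[\eta_k\mid\F_0]$ has second moment at most that of $E[\eta_k\mid\F_j]$. By stationarity,
\begin{equation}\label{eq:pred2}
\sum_{k=j}^wE\big|E[\xi_k\mid\F_j]\big|^2\le\beta/\nu .
\end{equation}

We bound the three terms of \eqref{eq:entropy}, with $\mathcal A=\F_0$, by conditioning the latest factor on the time of the one before it. For the first term, Jensen's inequality and \eqref{eq:pred2} give
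\[
E\big\|E[\xi^{\otimes2}\mid\F_0]\big\|^2\le2\sum_{j\le k}E\Big[|\xi_j|^2\,\big|E[\xi_k\mid\F_j]\big|^2\Big]\le\frac{2\beta}\nu .
\]
For $p=3,4$,
\[
\big\|E\xi^{\otimes p}\big\|^2\le p!\sum_{k_1\le\dots\le k_p}\Big\|E\Big[\xi_{k_1}\otimes\dots\otimes\xi_{k_{p-1}}\otimes E[\xi_{k_p}\mid\F_{k_{p-1}}]\Big]\Big\|^2 .
\]
Sum over $k_1$ by \eqref{eq:bessel}. Bound each of the $p-2$ middle factors by $|\xi_k|^2\le1/w$, and sum over $k_p$ by \eqref{eq:pred2}. The middle indices take at most $w^{p-2}$ values, so
\[
\big\|E\xi^{\otimes p}\big\|^2\le p!\,C_0\,\beta/\nu^2 .
\]
The right side of \eqref{eq:entropy} is thus at most $C\beta$. Since $\Gamma\le C_0\Id$, \eqref{eq:TG} yields
\begin{equation}\label{eq:window}
E\,\Wa^2\big(\operatorname{Law}(V\mid\mathcal A^*),\ \mathcal N(0,\Id+\Gamma)\big)\le C\beta .
\end{equation}

\medskip\noindent\emph{Many windows.} We may increase $m$ to a multiple of $w$, because projection does not increase $\Wa$. Divide $\{1,\dots,m\}$ into windows of length $w$. Write $U=U'+U''$, where on each window $U''$ is the conditional expectation of $U$ given the history of all individuals before that window. By hypothesis $E|U''|^2\le\beta m/w$.

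On each window in turn, couple the conditional law of $U'+Z$, given that history, optimally with $\mathcal N(0,\Id+\Gamma)$, using fresh auxiliary randomness. The Gaussian vector so produced has the same conditional law whatever happened earlier. These vectors are therefore independent. If $V^G$ is their concatenation, \eqref{eq:window} and stationarity give
\[
\Wa^2(U+Z,V^G)\le C\beta m/w .
\]

Finally, take a centered Gaussian pair with the same joint covariance as $(U',U'')$. Its sum has the law of $U^G$. The windows of $U'$ are uncorrelated and have covariance $\Gamma$, so the first member of the pair plus $Z$ has the law of $V^G$. Hence $\Wa^2(U^G+Z,V^G)\le E|U''|^2\le\beta m/w$. The triangle inequality completes the proof.\qed

\subsection{Proof of Lemma \ref{lem:merge}}\label{app:merge}

Let $H_s$ be the relative entropy of the law of $\mathsf P_s(\by+\sqrt{b^2+1}\,\bg)$ with respect to that of $\sqrt{b^2+2}\,\mathsf P_s\bg$. After multiplication by $\Lambda^{-1/2}$, these laws arise from the two laws in the definition of $e_s$ by adding a standard Gaussian vector on the range of $\mathsf P_s$. Relative entropy is jointly convex, and $H(\mathcal N(v,\Id)\,|\,\mathcal N(v',\Id))=|v-v'|^2/2$. Therefore $H_s\le e_s/2$.

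Split the range of $\mathsf P_1$ into the ranges of $\mathsf P_s-\mathsf P_{2s}$, for $s=1,2,4,\dots$. Under the Gaussian law these blocks are independent, and block $s$ has covariance at most $2s(b^2+2)\Id$. Couple the blocks in order of decreasing $s$, each optimally given the preceding ones. By the chain rule, the mean conditional relative entropy of block $s$ is $H_s-H_{2s}$. By \eqref{eq:TG}, the total squared cost is at most
\[
\sum_s4s(b^2+2)(H_s-H_{2s})\le2(b^2+2)\sum_ss\,e_s .
\]
This proves the lemma.\qed

\end{document}
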